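# Auditing Differential Privacy at the Optimal Rate with Arbitrarily Correlated Canaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study privacy audits that use $n$ training runs with $K$ random canaries each. Pillutla et al. showed that such audits beat the $1/\sqrt n$ error rate when the correlations between the canary tests decay like $1/K$. We remove this assumption and determine the optimal rate, in three steps. First, we identify the exact worst case, in the increasing convex order, for the score of one run of an $(\varepsilon,\delta)$-private mechanism. Second, we aggregate the runs by a geometric mean. For every mechanism, this gives error $O(1/\sqrt{nK}+\sqrt{\delta/n}+1/n)$, whereas audits based on pooled rates can have error $\Omega(1/\sqrt n)$ for every $K$. Third, we make the audit adapt to weak correlations and rare detections, and we prove matching lower bounds. With suitable parameters, the geometric-mean test needs the optimal number of runs up to a factor $1+o(1)$ as the failure probability tends to zero.

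## 1 Introduction

An audit of differential privacy (DP) runs a mechanism on datasets containing planted examples, called *canaries*, and converts the success of a detection test into a lower confidence bound $\hat\varepsilon$ on the privacy parameter. Each run may train a model, so the number $n$ of runs is the main cost. With one canary per run, the statistical error is of order $1/\sqrt n$.

Pillutla, Andrew, Kairouz, McMahan, Oprea and Oh [1] introduced Lifted DP (LiDP) in order to test $K$ random canaries in each run. If the true and false detection rates are $\mu$ and $\nu$, their audit converges to

$$\varepsilon_*=\log\frac{\mu-\delta}{\nu}.$$

We call $\varepsilon_*-\hat\varepsilon$ the *error*. Their main rate guarantee [1, Proposition 4] gives error $O(n^{-1+1/(2\ell)})$ with $K\approx n^{1-1/\ell}$, provided a hierarchy of correlations between the tests is $O(1/K)$. This hypothesis concerns the unknown mechanism under audit. When it fails, the guarantee can fall back to $1/\sqrt n$, and better confidence intervals do not help.

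**Contributions.** We show that the hypothesis is unnecessary.

1. **A worst-case law** (§3.1). The score of a run of any $(\varepsilon,\delta)$-DP mechanism is dominated by that of one explicit mechanism, with no loss in $\varepsilon$ or $\delta$. Large fluctuations between runs can therefore count as evidence against a privacy claim.
2. **An audit without correlation assumptions** (§3.2). Our main result, Theorem 3, holds for every mechanism and all $n$ and $K$. For $K\ge n$ and $\delta\le 1/n$, the error is $O(1/n)$.
3. **Adaptivity** (§3.3). A refinement gains further when correlations are weak, and it handles small detection rates optimally.
4. **Optimality** (§4). We give lower bounds that match in all parameters, and we find the exact leading constant at high confidence.

The table compares the errors at fixed confidence, with $\varepsilon_*$ bounded and $\mu-\delta$ bounded away from zero. Here $\sigma^2$ is the variance of the per-run detection rates. It can be of constant order for every $K$.

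| Method | Assumption | Error |
|---|---|---|
| Order-$\ell$ intervals [1] | correlations $O(1/K)$ | $n^{-1+1/(2\ell)}$ at $K\approx n^{1-1/\ell}$ |
| Variance-adaptive intervals [2, 3, 4] | none | $\sigma/\sqrt n+1/n$ |
| **Theorem 3** | none | $1/\sqrt{nK}+\sqrt{\delta/n}+1/n$ |
| **Theorem 4** | none | $1/\sqrt{nK}+\delta/n+\min\{\sigma/\sqrt n,\ \sqrt{\delta/n}+1/n\}$ |

## 2 Background

A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if

$$\mathbb P(\mathcal A(D_1)\in R)\le e^\varepsilon\,\mathbb P(\mathcal A(D_0)\in R)+\delta$$

for all measurable $R$ and all neighboring datasets $D_0,D_1$. Datasets are multisets, and we allow both add/remove and replace-one neighbors.

**Paired Canary Designs.** Fix a training set $D$. In each run, draw independent pairs $(c_k,c_k')$, $k\in[K]$, where $(c_k,c_k')$ has the same law as $(c_k',c_k)$. Train $\theta=\mathcal A(D\cup\{c_1,\dots,c_K\})$. We require that swapping one pair gives a neighboring or identical dataset. Given rejection sets $R(c,c')$, record

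$$x_k=\mathbb I\big(\theta\in R(c_k,c_k')\big),\qquad y_k=\mathbb I\big(\theta\in R(c_k',c_k)\big).$$

Let $\bar x,\bar y$ be the averages over $k$, and put $\mu=\mathbb E\bar x$ and $\nu=\mathbb E\bar y$. The $n$ runs are i.i.d. There are two main examples.

- *Replace-one.* All $2K$ canaries are i.i.d., and $R(c,c')$ depends only on $c$. This is the design of [1, Appendix B.2] with $K$ fresh canaries. The model-training experiments of [1] follow that appendix.
- *Add/remove.* The pair is a random ordering of a canary $u_k$ and the empty record $\bot$, so a fair coin decides whether $u_k$ is included, as in [5]. We declare $u$ present on $R(u,\bot)$ and absent on $R(\bot,u)$.

Our lower bounds use the *bit design*, which is the add/remove design with $D=\emptyset$ and $u_k=k$. A dataset is then a vector in $\{0,1\}^K$, and the mechanism outputs guesses in $\{0,1,?\}^K$. The indicators $x_k$ and $y_k$ mark correct and wrong guesses.

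**The Guarantee to Be Improved.** For exchangeable indicators $x_1,\dots,x_K$, let $\mu_j=\mathbb E[x_1\cdots x_j]$. Let $\ell$ be a power of two and $K=\lceil n^{(\ell-1)/\ell}\rceil$. Proposition 4 of [1] assumes $|\mu_{2j}-\mu_j^2|=O(1/K)$ for all powers of two $j\le\ell$. It concludes that the order-$\ell$ interval for $\mu_1$ has width $O(n^{-(2\ell-1)/(2\ell)})$. Applying this to $x$ and $y$ gives the first row of the table.

**Notation.** We fix $\delta\in[0,1)$ and a failure probability $\beta\in(0,1)$. Let $z_k=x_k-y_k$, and let $z_{-k}$ denote the other coordinates. For $\varepsilon\ge0$, the *score* of a run is

$$S_\varepsilon=\frac1K\sum_{k=1}^K\xi_\varepsilon(z_k),\qquad \xi_\varepsilon(1)=1,\quad \xi_\varepsilon(0)=0,\quad \xi_\varepsilon(-1)=-e^\varepsilon .$$

Since $\xi_\varepsilon(z_k)=x_k-e^\varepsilon y_k+(e^\varepsilon-1)x_ky_k$, we have

$$\bar x-e^\varepsilon\bar y\;\le\; S_\varepsilon\;\le\;1. \tag{1}$$

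**Related Work.** The empirical Bernstein inequality [2] already reduces the remainder term in [1] to $1/n$, and betting intervals [3, 4] are sharper still. All of these retain the term $\sigma/\sqrt n$, which is unavoidable when estimating a mean.

The closest work is that of Steinke, Nasr and Jagielski [5]. They show that the number of correct guesses in one run is stochastically dominated by a binomial when $\delta=0$, and they add a correction to the tail when $\delta>0$. Their result implies the case $\delta=0$ of our Theorem 2. Mahloujifar, Melis and Chaudhuri [6] treat $f$-DP through a recursion between adjacent counts, and Lemma 1 rests on the same observation. See [7, 8] for later one-run methods and [9] for their limitations. The tests of [5, 6] are *valid* under arbitrary dependence. Our contribution is an audit whose *accuracy* improves optimally in both $n$ and $K$ under arbitrary dependence.

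Several tools come from earlier work. Paired samples are used in [5, 10]. The extremal role of randomized response mixed with disclosure, for a single pair of datasets, is due to [11]. We use the binomial Stein equation [12]. Logarithms of affine functions are the standard dual statistics for a mean constraint [13, 3], and Theorem 6 follows the principle of testing convex hypotheses through a closest pair [14]. Theorem 4 uses a maximal inequality of Ming, Ramdas, Shen, Wang and Waudby-Smith [4].

## 3 A Framework for Auditing with Correlated Canaries

We first find what DP implies about the distribution of the score (§3.1). We then build an audit from it (§3.2) and make that audit adaptive (§3.3).

### 3.1 From Lifted DP to a Worst-Case Law

The audit of [1] uses the inequality $\mu-e^\varepsilon\nu\le\delta$. The same reasoning applies when a test also looks at the other canaries.

**Lemma 1.** *If $\mathcal A$ is $(\varepsilon,\delta)$-DP, then $\mathbb E[g(z_{-k})\,\xi_\varepsilon(z_k)]\le\delta$ for every $k$ and every $[0,1]$-valued function $g$.*

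Let $\mathcal A^\star$ be the following mechanism in the bit design. With probability $\delta$, it outputs its input. Otherwise, it flips each bit independently with probability $1/(1+e^\varepsilon)$. This mechanism is $(\varepsilon,\delta)$-DP, and its score $S^\star_\varepsilon$ satisfies

$$\mathbb E S^\star_\varepsilon=\delta,\qquad \operatorname{Var}(S^\star_\varepsilon)\le \mathbb E(S^\star_\varepsilon)^2\le v_\varepsilon:=\delta+\frac{e^\varepsilon}{K}. \tag{2}$$

**Theorem 2.** *If $\mathcal A$ is $(\varepsilon,\delta)$-DP, then in every paired design*

$$\mathbb E f(S_\varepsilon)\le\mathbb E f(S^\star_\varepsilon)$$

*for all convex nondecreasing $f:(-\infty,1]\to\mathbb R$.*

Both results are proved in Appendix A. The choice $f(s)=s$ recovers the inequality used in [1].

### 3.2 From Arithmetic to Geometric Means

For $t>0$, we replace the average of the $n$ scores by

$$\hat G_t(\varepsilon)=1+t-\prod_{i=1}^n\big(1+t-S^{(i)}_\varepsilon\big)^{1/n}.$$

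Up to factors $e^{\pm\log(1/\beta)/n}$, the geometric mean of positive i.i.d. variables lies, with high probability, between their population harmonic and arithmetic means. If the privacy claim is true, Theorem 2 bounds the harmonic mean of $1+t-S_\varepsilon$ from below. If the LiDP inequality is violated, (1) bounds the arithmetic mean from above. Neither step involves the variance of the mechanism under audit.

> **Algorithm 1: Geometric-mean audit**
>
> **Input:** $n$ runs of a paired design, and $\delta,\beta$.
>
> 1. Set $\rho=\log(1/\beta)/n$.
> 2. Call $\varepsilon\ge0$ *refuted* if $\hat G_t(\varepsilon)\ge\delta+\rho+\tfrac32\sqrt{2v_\varepsilon\rho}$, where $t=\sqrt{v_\varepsilon/(2\rho)}$.
> 3. **Return** the supremum $\hat\varepsilon$ of the refuted values, or $0$ if there are none.

Every value below a refuted value is also refuted, so bisection finds $\hat\varepsilon$.

**Theorem 3 (Main result).** *Define*

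$$w(\varepsilon)=\sqrt{\frac{8\log(1/\beta)}{n}\Big(\frac{e^\varepsilon}{K}+\delta\Big)}+\frac{2\log(1/\beta)}{n}.$$

*For every mechanism, every paired design, all $n,K\ge1$ and all $\varepsilon\ge0$, Algorithm 1 satisfies the following.*

*(a) If $\mathcal A$ is $(\varepsilon,\delta)$-DP, then $\varepsilon$ is refuted with probability at most $\beta$. Hence $\mathbb P(\hat\varepsilon>\varepsilon)\le\beta$.*

*(b) If $\mu-e^\varepsilon\nu-\delta\ge w(\varepsilon)$, then $\varepsilon$ is refuted with probability at least $1-\beta$.*

*In particular, if $0\le\varepsilon_*<\infty$ and $w(\varepsilon_*)<\mu-\delta$, then with probability at least $1-\beta$,*

$$\hat\varepsilon\;\ge\;\varepsilon_*+\log\Big(1-\frac{w(\varepsilon_*)}{\mu-\delta}\Big). \tag{3}$$

The proof is in Appendix B. For $K=\lceil n^{(\ell-1)/\ell}\rceil$ and $\delta\le1/K$, this gives the error rate of [1, Proposition 4] without its hypothesis. For $K\ge n$ and $\delta\le1/n$, it gives $O(1/n)$, which that proposition does not reach for any $\ell$.

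The output is a confidence bound for the privacy parameter of $\mathcal A$, and it may exceed $\varepsilon_*$. This is why lower bounds for mean estimation do not apply to it.

**One-Sided Tests.** In the add/remove design, suppose $R(\bot,u)=\emptyset$. Then $2\mu$ and $2\nu$ are the true and false positive rates, and Lemma 1 holds with $\delta/2$. Our upper bounds use privacy only through that lemma. We may therefore run the audit with $\delta/2$, which gives the usual target $\log((\mathrm{TPR}-\delta)/\mathrm{FPR})$.

### 3.3 From Worst-Case to Adaptive Rates

Theorem 3 can be improved when the variance or the detection rates are small. Choose a tolerance $\eta>0$ and set

$$\rho=\frac{\log(2/\beta)}n,\qquad b=\frac{1+e^\varepsilon}{K(1-e^{-\eta})},\qquad t=2b+\sqrt{\frac{\delta}{2\rho}}.$$

The *adaptive audit* refutes $\varepsilon$ if at least one of the following holds:

$$\hat G_t(\varepsilon+\eta)\ge\delta+\sqrt{2\delta\rho}+(1+t)\rho, \tag{4}$$

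$$\max_{0\le\lambda\le1/(b+\delta)}\ \prod_{i=1}^n\Big(1+\lambda\big(\max\{S^{(i)}_{\varepsilon+\eta},-b\}-\delta\big)\Big)\ge\frac2\beta. \tag{5}$$

It returns $\hat\varepsilon$ as in Algorithm 1. It needs no knowledge of $\mu$, $\nu$ or the correlations.

**Theorem 4.** *The adaptive audit satisfies Theorem 3(a). Suppose $\rho\le1/3$ and $\operatorname{Var}(\bar x-e^{\varepsilon+\eta}\bar y)\le\sigma^2$. Then it refutes $\varepsilon$ with probability at least $1-\beta$ whenever*

$$\mu-e^{\varepsilon+\eta}\nu-\delta\;\ge\;6(b+\delta)\rho+\min\big\{7\sigma\sqrt\rho,\ \sqrt{8\delta\rho}+2\rho\big\}. \tag{6}$$

The proof is in Appendix C. At $\varepsilon=\varepsilon_*-\eta-\Delta$, the left side of (6) is $(\mu-\delta)(1-e^{-\Delta})$. Taking $\eta=1/\sqrt{nK}$ gives $b\rho=O(1/\sqrt{nK})$, and hence the last row of the table.

Suppose only the *second-order* hypothesis of [1] holds for $x$ and $y$. Then $\sigma^2=O(1/K)$, and the error is $O(1/\sqrt{nK}+\delta/n)$ for all $K$ and $\delta$. Thus Theorem 4 recovers the error rate of [1, Proposition 4] with no restriction on $\delta$.

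## 4 Optimality

In this section, a *procedure* may run a mechanism of the bit design on $n$ adaptively chosen inputs and inspect all outputs. It *separates* a class $\mathcal V$ from $(\varepsilon,\delta)$-DP if it refutes each $(\varepsilon,\delta)$-DP mechanism with probability at most $\beta$, and each member of $\mathcal V$ with probability at least $1-\beta$. Proofs are in Appendix D.

**Sample Complexity.** For $\kappa>0$, $0<\eta\le1/4$ and $\sigma\in(0,\infty]$, let $\mathcal V$ consist of the mechanisms with

$$\mu-\delta\ge\kappa,\qquad \varepsilon_*\ge\varepsilon+2\eta,\qquad \operatorname{Var}(\bar x-e^{\varepsilon+\eta}\bar y)\le\sigma^2.$$

Define

$$\mathcal N=\frac{e^\varepsilon}{K\kappa\eta^2}+\frac{\delta}{\kappa\eta}+\frac{\min\{\sigma^2,\ \delta+\kappa\eta\}}{\kappa^2\eta^2}.$$

**Theorem 5.** *There is an absolute constant $C$ with the following properties.*

*(a) In every paired design, if $n\ge C(1+\mathcal N)\log(2/\beta)$, the adaptive audit refutes $\varepsilon$ for each member of $\mathcal V$ with probability at least $1-\beta$.*

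*(b) Let $\delta,\kappa\le1/8$, $\beta\le1/10$ and $\sigma^2\ge8(\delta+e^\varepsilon\kappa)/K$. Every procedure that separates $\mathcal V$ from $(\varepsilon,\delta)$-DP needs $n\ge\mathcal N\log(1/\beta)/C$.*

The condition on $\sigma^2$ leaves room for the variance of $K$ independent tests. The two bounds match whenever $\mathcal N\ge1$, which always holds for $\sigma=\infty$. Taking $\sigma=\infty$ and $\kappa=1/8$ shows that every term of $w(\varepsilon)$ is necessary.

**The Exact Constant.** The geometric mean is optimal in a stronger sense.

**Theorem 6.** *Fix $K$, $\varepsilon\ge0$ and $\delta<m<1$. There are $t>0$, $h\in\mathbb R$ and $I>0$, depending only on $(K,\varepsilon,\delta,m)$, with the following properties.*

*(a) In every paired design and for every $n$, the event $\hat G_t(\varepsilon)\ge h$ has probability at most $e^{-nI}$ if $\mathcal A$ is $(\varepsilon,\delta)$-DP. It has probability at least $1-e^{-nI}$ if $\mu-e^\varepsilon\nu\ge m$.*

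*(b) Every procedure that separates $\{\mu-e^\varepsilon\nu\ge m\}$ from $(\varepsilon,\delta)$-DP needs $n\ge(1-o(1))\log(1/\beta)/I$ as $\beta\to0$.*

**Separation from Pooled Audits.** Let $\delta=0$, and let $\hat\mu,\hat\nu$ be the empirical rates over all runs. Call an audit *pooled* if it never reports more than $\max\{0,\log(\hat\mu/\hat\nu)\}$. This includes every audit that substitutes confidence intervals containing $\hat\mu$ and $\hat\nu$, such as those of [1, 2, 4]. For $\beta<1/2$, it also includes the binomial test of [5] applied to all $nK$ guesses.

**Proposition 7.** *There is an $n_0$ such that, for every $K$, some $(\log3,0)$-DP mechanism with $\mu=5/8$ and $\nu=3/8$ has the following property. For all $n\ge n_0$, every pooled audit has error at least $1/(2\sqrt n)$ with probability at least $0.15$.*

On the same runs, Algorithm 1 has error $O(1/n)$ once $K\ge n$.

**Why the Design Matters.** For add/remove neighbors, [1, Algorithm 1] compares runs with exactly $K$ and exactly $K-1$ canaries. No analogue of Theorem 3 holds for that design. To see this, take $\delta=0$ and apply $\varepsilon'$-randomized response to the parity of the dataset size. This mechanism is $(\varepsilon',0)$-DP, and testing the parity gives $\varepsilon_*=\varepsilon'$ for every $K$. Each run yields one Bernoulli sample, so distinguishing $\varepsilon'$ from $\varepsilon'+\eta$ takes $\Omega(\eta^{-2})$ runs.

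## 5 Conclusion

In paired designs, correlations between canaries do not prevent an audit from benefiting from all $nK$ tests. Their worst-case cost is of order $\sqrt{\delta/n}+1/n$, and no procedure avoids it.

Our results concern statistical error. Interference between canaries can lower $\varepsilon_*$ as $K$ grows [1, 9], and we do not reduce that bias. Our lower bounds are proved in the bit design, so other particular designs may allow faster audits. We have not evaluated the method on trained models.

# Appendix

Throughout, $a=e^\varepsilon$ and $q=1+t$.

## A The Worst-Case Law: Proofs

**Proof of Lemma 1.** Condition on all pairs other than the $k$th, and on the unordered $k$th pair $\{c,c'\}$. If $c=c'$, then $z_k=0$. Otherwise the two orders are equally likely. Let $P$ and $P'$ be the laws of $\theta$ when $c$ and $c'$, respectively, is used in training.

Under this conditioning, $g(z_{-k})=G(\theta)$ for a function $G$ that does not depend on the order. Put $E=R(c,c')\setminus R(c',c)$ and $E'=R(c',c)\setminus R(c,c')$. The conditional expectation of $g(z_{-k})\xi_\varepsilon(z_k)$ is

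$$\frac12\Big(\int_EG\,dP-a\int_EG\,dP'\Big)+\frac12\Big(\int_{E'}G\,dP'-a\int_{E'}G\,dP\Big).$$

Integrating the DP inequality over the level sets of $G$ bounds each bracket by $\delta$. For one-sided tests, one of $E,E'$ is empty, so the total is at most $\delta/2$. ∎

For a random vector $z\in\{-1,0,1\}^r$, define its *defect*

$$d(z)=\frac1r\sum_{k=1}^r\sum_w\big(\mathbb P(z_k=1,z_{-k}=w)-a\,\mathbb P(z_k=-1,z_{-k}=w)\big)_+\in[0,1].$$

The inner sum is the maximum of $\mathbb E[g(z_{-k})\xi_\varepsilon(z_k)]$ over $[0,1]$-valued $g$. Lemma 1 therefore gives $d(z)\le\delta$ for a private mechanism.

**Lemma 8.** *Let $z\in\{-1,1\}^r$ have defect $d$, and let $N$ count its positive coordinates. Let $N^\star\sim\mathrm{Bin}(r,a/(1+a))$. For every convex nondecreasing $F$ on $\{0,\dots,r\}$,*

$$\mathbb EF(N)\le(1-d)\,\mathbb EF(N^\star)+d\,F(r).$$

*Proof.* Subtract a constant so that $\mathbb EF(N^\star)=0$. The probabilities $p_j=\mathbb P(N^\star=j)$ satisfy $(j+1)p_{j+1}=a(r-j)p_j$. Put

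$$T_j=\sum_{i\ge j}p_iF(i),\qquad g(j)=\frac{rT_j}{jp_j}\quad(1\le j\le r),\qquad g(0)=g(r+1)=0.$$

Since $T_0=T_{r+1}=0$, the identity $p_jF(j)=T_j-T_{j+1}$ becomes

$$F(j)=\frac jr\,g(j)-a\,\frac{r-j}r\,g(j+1),\qquad 0\le j\le r. \tag{7}$$

We claim that $0\le g\le F(r)$. If a sequence has mean zero under $p$ and is first nonpositive and then nonnegative, all its $p$-weighted tail sums are nonnegative. Applied to $F$, this gives $g\ge0$.

For the upper bound, let $s(j)=(j-a(r-j))/r$. Telescoping gives $\sum_{i\ge j}p_is(i)=jp_j/r$. The sequence $H=F(r)s-F$ is concave, has mean zero, and vanishes at $r$. Hence $\{H\ge0\}$ is an interval ending at $r$, and the tail sums of $H$ are nonnegative. This says $T_j\le F(r)jp_j/r$, which proves the claim.

Let $N_k$ count the positive coordinates of $z_{-k}$. Evaluating (7) at $j=N$ gives

$$F(N)=\frac1r\sum_{k=1}^r g(N_k+1)\,\xi_\varepsilon(z_k).$$

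By the claim and the definition of the defect, the expectation of the right side is at most $dF(r)$. ∎

**Proof of Theorem 2.** Let $\zeta_1,\dots,\zeta_K$ be independent signs, independent of $z$, each positive with probability $a/(1+a)$. Form $\tilde z$ by replacing each $z_k=0$ with $\zeta_k$, and let $\tilde S$ be its score.

Since $\mathbb E\xi_\varepsilon(\zeta_k)=0$, we have $\mathbb E[\tilde S\mid z]=S_\varepsilon$. Jensen's inequality gives $\mathbb Ef(S_\varepsilon)\le\mathbb Ef(\tilde S)$. For every $[0,1]$-valued $g$,

$$\mathbb E[g(\tilde z_{-k})\xi_\varepsilon(\tilde z_k)]=\mathbb E[g(\tilde z_{-k})\xi_\varepsilon(z_k)]\le\delta,$$

by Lemma 1 applied conditionally on $\zeta$. So $\tilde z$ has defect $d\le\delta$.

Apply Lemma 8 with $r=K$ and $F(j)=f((j-a(K-j))/K)$. Its right side is nondecreasing in $d$, and equals $\mathbb Ef(S_\varepsilon^\star)$ at $d=\delta$. ∎

## B The Geometric-Mean Audit: Proofs

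If a bounded random variable $Y\ge y_0>0$ has mean $B$, then

$$\mathbb E\frac BY\le1+\frac{\operatorname{Var}Y}{By_0}. \tag{8}$$

This follows by taking expectations in $\frac BY=1-\frac{Y-B}B+\frac{(Y-B)^2}{BY}$.

**Lemma 9.** *Let $X,X_1,\dots,X_n\le1$ be bounded and i.i.d. Let $t,\rho>0$ and $h\ge0$. Put $\Gamma=\prod_i(q-X_i)^{1/n}$ and $\hat G=q-\Gamma$.*

*(a) If $(q-h)\,\mathbb E[1/(q-X)]\le1$, then $\mathbb P(\hat G\ge h+q\rho)\le e^{-n\rho}$.*

*(b) If $\mathbb EX\ge h+q\rho$, then $\mathbb P(\hat G<h)\le e^{-n\rho}$.*

*(c) $\hat G$ is nondecreasing in each $X_i$ and nonincreasing in $t$.*

*Proof.* We may assume $h<q$, since otherwise the event in (a) is empty and the hypothesis of (b) fails. Then

$$q-h-q\rho\le(q-h)(1-\rho)\le(q-h)e^{-\rho}.$$

For (a), the event implies $((q-h)/\Gamma)^n\ge e^{n\rho}$, and this variable has mean at most one. For (b), the event is $\Gamma>q-h$, and $\mathbb E\Gamma^n=(q-\mathbb EX)^n\le(q-h)^ne^{-n\rho}$. Markov's inequality gives both claims.

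For (c), monotonicity in $X_i$ is clear. The AM–GM inequality gives $\partial_t\Gamma=\Gamma\cdot\frac1n\sum_i(q-X_i)^{-1}\ge1$. ∎

**Proof of Theorem 3.** As $\varepsilon$ grows, the scores do not increase, while $t$ and the threshold increase. By Lemma 9(c), every value below a refuted value is refuted.

Fix $\varepsilon$ and write $v=v_\varepsilon$. Since $t=\sqrt{v/(2\rho)}$, the threshold equals $\delta+v/t+q\rho$.

(a) The function $s\mapsto1/(q-s)$ is convex and increasing on $(-\infty,1]$. Put $B=q-\delta$. By Theorem 2, (2) and (8),

$$\mathbb E\frac B{q-S_\varepsilon}\le\mathbb E\frac B{q-S^\star_\varepsilon}\le1+\frac v{Bt}.$$

For $h=\delta+v/t$, we have $q-h=B(1-v/(Bt))$. Since $(1-u)_+(1+u)\le1$ for $u\ge0$, the hypothesis of Lemma 9(a) holds. The refutation probability is at most $e^{-n\rho}=\beta$.

(b) We have $w(\varepsilon)=v/t+2q\rho$. By (1), $\mathbb ES_\varepsilon\ge\delta+w(\varepsilon)$, which is the threshold plus $q\rho$. Apply Lemma 9(b) with $h$ equal to the threshold.

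Finally, let $\varepsilon$ be the right side of (3). If it is negative, there is nothing to prove. Otherwise $\mu-e^\varepsilon\nu-\delta=w(\varepsilon_*)\ge w(\varepsilon)$, and (b) applies. ∎

## C The Adaptive Audit: Proofs

Write $S'=S_{\varepsilon+\eta}$.

**Lemma 10.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP. Let $f$ be convex and nondecreasing on $(-\infty,1]$, with $f(0)=0$ and $f(s)\le b(e^{s/b}-1)$. Then $\mathbb Ef(S')\le\delta f(1)$.*

*Proof.* Put $u=1/(bK)=(1-e^{-\eta})/(1+a)$, so that $1-u=e^{-\eta}+au$. Then

$$a(e^u-1)\le\frac{au}{1-u}=\frac{aue^\eta}{1+aue^\eta}\le1-e^{-aue^\eta}.$$

Thus $M:=(ae^u+e^{-aue^\eta})/(1+a)\le1$.

Condition on $J=\{k:z_k\ne0\}$. If $J$ is empty, then $f(S')=0$. Otherwise, let $r=|J|$ and let $d_J$ be the defect of the conditional law of $(z_k)_{k\in J}$. Apply Lemma 8 with $F(j)=f((j-ae^\eta(r-j))/K)$. We have $\mathbb EF(N^\star)\le b(M^r-1)\le0$, and convexity gives $F(r)\le(r/K)f(1)$. Therefore

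$$\mathbb Ef(S')\le f(1)\sum_{J\ne\emptyset}\mathbb P(J)\frac{|J|}K\,d_J=f(1)\,d(z)\le\delta f(1).$$

The equality groups the terms $(k,w)$ of $d(z)$ according to $J=\{k\}\cup\operatorname{supp}(w)$. ∎

**Lemma 11** (Ming et al. [4, Theorem 3.3]). *If $E_1,\dots,E_n\ge0$ are independent with means at most one, then for all $x>1$,*

$$\mathbb P\Big(\max_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda E_i)\ge x\Big)\le\frac1x.$$

*Proof.* We recall their argument. Let $A_k$ be the average of $\prod_{i\in J}E_i$ over sets $J$ of size $k$, with $A_0=1$. The product equals $\sum_k\binom nk\lambda^k(1-\lambda)^{n-k}A_k$, so it is at most $\max_kA_k$.

Let $\tau$ be the first $k$ with $A_k\ge x$. The increment $A_{k+1}-A_k$ is the average of $(E_j-1)\prod_{i\in J}E_i$ over $|J|=k$ and $j\notin J$. The indicator of $\{\tau>k\}$ is nonincreasing in $E_j$. Conditioning on the other variables and using Chebyshev's association inequality gives $\mathbb E[(A_{k+1}-A_k)\mathbb I(\tau>k)]\le0$. Hence $\mathbb EA_{\tau\wedge n}\le1$, and Markov's inequality finishes the proof. ∎

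**Proof of Theorem 4.**

*Monotonicity.* As $\varepsilon$ grows, $b$ and $t$ increase and $S'$ does not. By Lemma 9(c), (4) becomes harder to satisfy. In (5), the range of $\lambda$ shrinks and the nonnegative factors do not increase. So every value below a refuted value is refuted.

*Validity of (4).* Let $f(s)=qs/(q-s)$, and recall that $t\ge2b$. For $0\le s\le1$,

$$f(s)=s+\frac{s^2}{q-s}\le s+\frac{s^2}{2b}\le b(e^{s/b}-1).$$

For $s<0$, use $1-e^{-u}\le u/(1+u/2)$ for $u\ge0$, which is equivalent to $\tanh(u/2)\le u/2$. It gives

$$b(1-e^{s/b})\le\frac{|s|}{1+|s|/(2b)}\le\frac{|s|}{1+|s|/q}=-f(s).$$

Lemma 10 now yields $\mathbb E[q/(q-S')]=1+\mathbb Ef(S')/q\le1+\delta/t$. Thus Lemma 9(a) applies with $h=q\delta/t\le\delta+\sqrt{2\delta\rho}$, and (4) has probability at most $\beta/2$.

*Validity of (5).* Lemma 10 with $f(s)=\max\{s,-b\}$ shows that $(b+\max\{S',-b\})/(b+\delta)$ is nonnegative with mean at most one. By Lemma 11, (5) has probability at most $\beta/2$.

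*Power.* Let $\gamma$ be the left side of (6). Suppose first that the second term attains the minimum in (6). By (1),

$$\mathbb ES'\ge\delta+\sqrt{8\delta\rho}+2\rho+4b\rho=\delta+\sqrt{2\delta\rho}+2q\rho.$$

By Lemma 9(b), (4) holds with probability at least $1-\beta/2$.

Otherwise $\gamma\ge6(b+\delta)\rho+7\sigma\sqrt\rho$. Put

$$W=\max\{\bar x-e^{\varepsilon+\eta}\bar y,\,-b\}-\delta,\qquad \frac1\lambda=2(b+\delta)+\frac\sigma{\sqrt\rho}.$$

Then $\mathbb EW\ge\gamma$ and $1+\lambda W\ge1/2$. Truncation is 1-Lipschitz, so $\operatorname{Var}W\le\sigma^2$. Also $\gamma\ge3\rho/\lambda+4\lambda\sigma^2$. By (8) and $\rho\le1/3$,

$$\mathbb E\frac1{1+\lambda W}\le\frac{1+2\lambda^2\sigma^2}{1+3\rho+4\lambda^2\sigma^2}\le\frac1{1+3\rho}\le e^{-2\rho}.$$

By Markov's inequality, $\prod_i(1+\lambda W_i)\ge e^{n\rho}=2/\beta$ with probability at least $1-\beta/2$. By (1), the left side of (5) is at least this product. ∎

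## D Optimality: Proofs

Every mechanism below draws a pattern $z$ of correct, wrong and missing guesses whose law does not depend on the input. Its output is determined by the input and this pattern. Any procedure can therefore be simulated from $n$ i.i.d. patterns.

### D.1 Proof of Theorem 5

(a) On $\mathcal V$, the left side of (6) is at least $\kappa(1-e^{-\eta})\ge\kappa\eta/2$. Also $b\le4a/(K\eta)$. Since $\rho\le1/(C(1+\mathcal N))$, the right side is at most

$$\Big(\frac{30}C+\max\Big\{\frac7{\sqrt C},\ \sqrt{\frac8C}+\frac2C\Big\}\Big)\kappa\eta.$$

For a large absolute constant $C$, this is at most $\kappa\eta/2$ and $\rho\le1/3$. Theorem 4 applies.

(b) Consider mechanisms that first draw one random number $\pi\in[0,1/2]$. Then, independently for each bit, they guess correctly with probability $\kappa+\pi$, guess wrongly with probability $\omega\le\kappa$, and otherwise output "?".

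If $\omega=\kappa/a$, the mechanism is $(\varepsilon,\pi)$-DP conditionally on $\pi$. Indeed, when one bit is flipped, only the correct guess for that bit can violate the ratio bound $a$, and its excess mass is $\pi$. So the mechanism is $(\varepsilon,\delta)$-DP if $\mathbb E\pi=\delta$.

Consider one private mechanism and one member of $\mathcal V$. By data processing, the KL divergence between their patterns, in either direction, must satisfy

$$n\,\mathrm{KL}\ge(1-2\beta)\log\frac{1-\beta}\beta\ge\frac12\log\frac1\beta. \tag{9}$$

Put $\gamma=\kappa(e^{2\eta}-1)\in[2\kappa\eta,3\kappa\eta]$ and $m=\delta+\gamma\le1/4$. We use three pairs, with $\omega=\kappa/a$ unless stated otherwise.

1. Both mechanisms have $\pi\equiv\delta$, and the alternative has $\omega=\kappa e^{-2\eta}/a$. The probability of "?" is at least $1/2$. Bounding KL by $\chi^2$ in each coordinate gives
$$\mathrm{KL}(\text{alt}\,\|\,\text{private})\le K\Big(\frac{2\eta\kappa}a\Big)^2\Big(\frac a\kappa+2\Big)\le\frac{8K\kappa\eta^2}a.$$

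2. This pair is needed only if $\delta>0$. The alternative has $\pi\equiv m$, and the private mechanism has $\pi\in\{0,m\}$ with mean $\delta$. Comparing the laws of $\pi$ gives
$$\mathrm{KL}(\text{alt}\,\|\,\text{private})\le\log\frac m\delta\le\frac{3\kappa\eta}\delta.$$

3. Let $s=\min\{\sigma^2/2,m/4\}$. Both mechanisms have $\pi\in\{0,m+s/m\}$, with mean $m$ for the alternative and $\delta$ for the private one. The alternative has $\operatorname{Var}\pi=s$. The $\chi^2$ bound for the laws of $\pi$ gives
$$\mathrm{KL}(\text{private}\,\|\,\text{alt})\le\frac{\gamma^2}s\le\frac{36\kappa^2\eta^2}{\min\{\sigma^2,\delta+\kappa\eta\}}.$$

Each alternative has $\mu-\delta\ge\kappa$ and $\varepsilon_*=\varepsilon+2\eta$. By the law of total variance,

$$\operatorname{Var}(\bar x-e^{\varepsilon+\eta}\bar y)\le\operatorname{Var}\pi+\frac{\mu+e^{2\varepsilon+2\eta}\nu}K\le\frac{\sigma^2}2+\frac{\delta+4a\kappa}K\le\sigma^2.$$

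So each lies in $\mathcal V$. By (9), $n$ is at least $\log(1/\beta)/72$ times each term of $\mathcal N$. Hence $n\ge\mathcal N\log(1/\beta)/216$. ∎

### D.2 Proof of Theorem 6

*Choice of parameters.* Let $P$ be the law of $Y=1-S^\star_\varepsilon$. It has full support on $\{(1+a)j/K:0\le j\le K\}$ and mean $1-\delta$. For $t>0$ and real $u$, let $P_{t,u}(y)\propto(t+y)^{-u}P(y)$.

The derivative in $u$ of the mean of $P_{t,u}$ is $-\operatorname{Cov}(Y,\log(t+Y))<0$, and the mean tends to zero as $u\to\infty$. So there is a unique $u(t)>0$, continuous in $t$, at which the mean is $1-m$. Define

$$Q_t=P_{t,u(t)},\qquad M_t=P_{t,u(t)-1},\qquad \Psi(t)=\mathrm{KL}(M_t\|P)-\mathrm{KL}(M_t\|Q_t).$$

Note that $M_t(y)/Q_t(y)=(t+y)/(t+1-m)$.

The law $P_{t,1}$ tends to the point mass at zero as $t\to0$, and to $P$ as $t\to\infty$. Hence $u(t)<1$ for small $t$ and $u(t)>1$ for large $t$. Let $t_0$ be the largest solution of $u(t)=1$. Then $M_{t_0}=P\ne Q_{t_0}$, so $\Psi(t_0)<0$.

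As $t\to\infty$, the ratio $M_t/Q_t$ tends to one uniformly. Thus $\mathrm{KL}(M_t\|Q_t)\to0$, and the mean of $M_t$ tends to $1-m\ne1-\delta$. By Pinsker's inequality, $\mathrm{KL}(M_t\|P)$ stays bounded away from zero. So $\Psi(t)=0$ for some $t>t_0$.

Fix this $t$, and write $u=u(t)>1$, $Q=Q_t$ and $M=M_t$. Let $I$ be the common value of the two divergences. It is positive because $M\ne Q$. Put $g=\exp\mathbb E_M\log(t+Y)$ and $h=q-g$. The two expressions for $I$ read

$$\mathbb E_P\Big(\frac g{t+Y}\Big)^{u-1}=e^{-I},\qquad \frac{q-m}g=e^{-I}. \tag{10}$$

(a) The event $\hat G_t(\varepsilon)\ge h$ is $\Gamma\le g$, where $\Gamma$ is the geometric mean of the $q-S_\varepsilon^{(i)}$. For a private mechanism, apply Theorem 2 to $f(s)=(q-s)^{-(u-1)}$. With (10), this gives $\mathbb E(g/\Gamma)^{n(u-1)}\le e^{-nI}$. If instead $\mu-a\nu\ge m$, then (1) and (10) give $\mathbb E(\Gamma/g)^n\le e^{-nI}$. Markov's inequality proves both claims.

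(b) Consider the mechanisms that draw $Y$ from $P$ or from $Q$, and then flip a uniformly random set of $KY/(1+a)$ bits. The first is $\mathcal A^\star$, and the second has $\mu-a\nu=m$. A separating procedure gives a test between $P^n$ and $Q^n$, so

$$2\beta\ge\sum\min\{P^n,Q^n\}.$$

Under $M^n$, both $\log(M^n/P^n)$ and $\log(M^n/Q^n)$ are sums of $n$ bounded i.i.d. terms with mean $I$. By Chebyshev's inequality, with probability at least $1/2$ both are at most $nI+C'\sqrt n$, where $C'$ does not depend on $n$. Therefore $2\beta\ge\frac12e^{-nI-C'\sqrt n}$, which proves (b). ∎

### D.3 Proof of Proposition 7

Let the mechanism choose a flip probability uniformly from $\{1/4,1/2\}$, and flip each bit independently with that probability. It is $(\log3,0)$-DP. It has $\nu=3/8$, $\bar x=1-\bar y$ and $\operatorname{Var}\bar y\ge1/64$.

Since $\bar y\in[0,1]$, the Berry–Esseen theorem gives, uniformly in $K$,

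$$\mathbb P\Big(\hat\nu\ge\frac38+\frac1{8\sqrt n}\Big)\ge1-\Phi(1)-O(n^{-1/2}),$$

where $\Phi$ is the standard normal distribution function. The right side exceeds $0.15$ for large $n$.

The derivative of $p\mapsto\log((1-p)/p)$ is at most $-4$. On the event above, it follows that $\log(\hat\mu/\hat\nu)\le\varepsilon_*-1/(2\sqrt n)$. This bound is positive because $\varepsilon_*=\log(5/3)>1/2$, so it also bounds the output of every pooled audit. ∎
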